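# How far the monotone kernel assumption can be relaxed for density and hazard estimators under wide orthant dependence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Convergence rates for kernel density and hazard estimators from widely orthant dependent (WOD) samples are usually proved for monotone kernels. We determine how far this assumption can be relaxed. Kernels are bounded, compactly supported and identified up to null sets; samples are stationary, with a smooth density and polynomial dominating coefficients. The stochastic error is always of order $\sqrt{\log n/(nh_n^2)}$, completely, if and only if the kernel has bounded variation. Complete consistency holds for all bandwidths with $h_n\to0$ and $nh_n^2/\log n\to\infty$ if and only if the kernel is Riemann integrable. For bandwidths of order $n^{-a}$, $0<a<1/2$, we find the worst-case exponent of the stochastic error for every kernel. Over kernels of $L^p$-smoothness $\gamma\in(0,1)$, consistency holds when $\gamma p(3/2-a)>1$ and can fail almost surely when $\gamma p(3/2-a)<1$. All counterexamples are ergodic, negatively associated and uniformly distributed.

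**Keywords:** Orthant dependence, negative association, kernel estimators, hazard function, complete convergence, lower bounds.

**Mathematics Subject Classification:** 60E15, 60F15, 62G07, 62G20.

## 1 Introduction

The hazard rate is a standard description of risk in survival analysis and reliability. Its kernel estimation goes back to Watson and Leadbetter (1964), following the density estimator of Rosenblatt (1956) and Parzen (1962).

Let $\{X_n,n\ge1\}$ have common density $f$ and distribution function $F$. For a kernel $K$ and bandwidths $h_n$, put
$$\tilde f_n(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad F_n(x)=\frac1n\sum_{i=1}^n\mathbb I(X_i<x).\tag{1.1}$$
The hazard rate $H=f/(1-F)$ is estimated by
$$\tilde H_n(x)=\frac{\tilde f_n(x)}{1-F_n(x)},\tag{1.2}$$
taken to be $0$ if $F_n(x)=1$.

The sequence is WOD with dominating coefficients $g(n)$ (Wang, Wang and Gao, 2013) if, for all $n$ and $x_1,\dots,x_n$,
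$$\mathbb P(X_1>x_1,\dots,X_n>x_n)\le g(n)\prod_{i=1}^n\mathbb P(X_i>x_i),$$
and the same holds with every $>$ replaced by $\le$. It is negatively associated (NA) if bounded nondecreasing functions of disjoint finite sets of its terms have nonpositive covariance. NA sequences are WOD with $g=1$ (Joag-Dev and Proschan, 1983).

Following Hsu and Robbins (1947), $T_n\to0$ completely if $\sum_n\mathbb P(|T_n|>\varepsilon)<\infty$ for all $\varepsilon>0$. We write $T_n=O(r_n)$ completely if $\sum_n\mathbb P(|T_n|>Cr_n)<\infty$ for some $C$.

For independent data, Bernstein's inequality handles every bounded compactly supported kernel. Negative dependence, however, need not survive a non-monotone map. Li, Zhou and Liu (2018) and Zeblah and Benaissa therefore assume a bounded monotone kernel. For polynomial $g$, the latter give the complete rates $n^{-\alpha/(1+\alpha)}h_n^{-1}\log^\theta n$, where $0<\alpha\le1$ and $\alpha/(1+\alpha)<\theta<1$. The limiting best case is
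$$t_n=\sqrt{\frac{\log n}{nh_n^2}}.$$

No density is monotone on the whole line, so we read their assumption as monotonicity on the support. Such kernels have bounded variation, and bounded variation can be exploited as in Nadaraya (1965). Ba, Feng, Shi and Lyu (2026) single out monotonicity as a limitation. Under a related dependence condition, they state the almost sure rate $t_n+h_n^2$ for kernels with an integrable derivative. Györfi and Lugosi (1992) show that kernel estimators can fail for general ergodic samples. We know of no necessary condition on the kernel under NA or WOD.

In this paper we show that one functional of the kernel governs the problem. Let $V(w)$ be the total variation of $w$ on $\mathbb R$. For $\phi\in L^1(\mathbb R)$, $t>0$ and $M\ge1$, define
$$\Lambda(\phi;t,M)=\inf_w\Big\{tV(w)+\int(w-\phi)_++M\int(\phi-w)_+\Big\},\tag{1.3}$$
where $w$ ranges over integrable functions of bounded variation, and put
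$$\Omega_K(t,M)=\max\{\Lambda(K;t,M),\Lambda(-K;t,M)\}.$$
For polynomial $g$ and bounded $f$, the stochastic error is $O(\Omega_K(t_n,n^c))$ completely for every $c>1$. For every $c\in(0,1)$ and bandwidths that are powers of $2$, a stationary NA sequence attains the order $\Omega_K(t_n,n^c)$. The upper bound is elementary, and the main work lies in the lower bounds.

The functional (1.3) is Peetre's $K$-functional (see DeVore and Lorentz, 1993) with an asymmetric loss, as in Babenko (1982). Our Riemann integrability criterion parallels the theorem of de Bruijn and Post (1968) on uniformly distributed sequences. Our almost sure counterexample is in the spirit of Rudin (1964).

Section 2 contains the lemmas, and Section 3 the main results and proofs. Throughout, a *kernel* is a bounded Borel function that vanishes outside $[-1,1]$ and has integral $1$, and bandwidths satisfy $h_n\to0$ and $t_n\to0$. A *test sequence* is a strictly stationary ergodic NA sequence with uniform marginal on $[0,1]$. For $0<\gamma<1$ and $1\le p\le\infty$, the class $\mathcal K(\gamma,p)$ consists of the kernels with $\sup_{s\ne0}|s|^{-\gamma}\|K(\cdot+s)-K\|_p<\infty$. The constant $C$ may change from line to line.

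## 2 Some lemmas

**Lemma 2.1** (Wang, Wang and Gao, 2013). *If $\{X_n\}$ is WOD and $w$ is bounded and monotone, then $\mathbb E\prod_{i\le n}e^{w(X_i)}\le g(n)\prod_{i\le n}\mathbb Ee^{w(X_i)}$.*

This gives a tail inequality for functions with no regularity.

**Lemma 2.2.** *Let $\{X_n\}$ be WOD with common law $\mu$, and let $\mu_n$ be the empirical measure. Let $\phi\in L^1(\mu)$, let $w$ have bounded variation, and let $s>0$, $M\ge1$. Then*
$$\mathbb P\Big(\mu_n\phi-\mu\phi>sV(w)+\mu(w-\phi)_++M\mu(\phi-w)_+\Big)\le\frac1M+2g(n)e^{-2ns^2}.$$

*Proof.* We have
$$\mu_n\phi-\mu\phi\le(\mu_nw-\mu w)+\mu(w-\phi)_++\mu_n(\phi-w)_+.$$
Markov's inequality handles the last term. Write $w=w_1+w_2$ with $w_1,w_2$ monotone and $V(w_1)+V(w_2)=V(w)$. Lemma 2.1, Hoeffding's lemma and Chernoff's bound give $\mathbb P(\mu_nw_j-\mu w_j>sV(w_j))\le g(n)e^{-2ns^2}$ for $j=1,2$. $\square$

**Lemma 2.3.** *Let $K$ be a kernel.*

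(i) *$\Omega_K$ is nondecreasing in both arguments, and $\Omega_K(\lambda t,\lambda M)\le\lambda\Omega_K(t,M)$ for $\lambda\ge1$. Also $\Omega_K(t,M)\ge t$ for $t\le1$.*

(ii) *If $K$ equals a.e. a function of bounded variation, then $\Omega_K(t,M)\le Ct$. Otherwise $\Omega_K(t,1)/t\to\infty$ as $t\to0$.*

(iii) *$K$ equals a.e. a Riemann integrable function if and only if $\sup_M\Omega_K(t,M)\to0$ as $t\to0$.*

(iv) *If $K\in\mathcal K(\gamma,p)$, then $\Omega_K(t,M)\le Ct^\gamma M^{(1/p-\gamma)_+}\log(2M)$ for $t\le1$.*

*Proof.* (i) Only the last claim needs proof. Let $\Psi(u)=tu$ on $[-1,1]$, continued linearly to $0$ at $\pm2$ and by $0$ beyond. For every $w$, integration by parts gives
$$t=\int K\Psi'\le tV(w)+\int|K-w|.$$

(ii) For the first claim take $w=\pm K$ a.e. Conversely, suppose $\Omega_K(t,1)\le Ct$ along a sequence $t\to0$. Then $K$ is an $L^1$-limit of functions of uniformly bounded variation, and Helly's selection theorem applies.

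(iii) If $K$ is Riemann integrable, use its upper and lower Darboux step functions in (1.3).

Conversely, suppose $\sup_M\Omega_K(t,M)<\varepsilon$ for some $t$. Let $M\to\infty$ in (1.3). Helly's theorem and Fatou's lemma give functions $w^\pm$ of bounded variation with $w^-\le K\le w^+$ a.e. and $\int(w^+-w^-)\le2\varepsilon$.

Let $\overline K(u)$ and $\underline K(u)$ be the limits of the essential supremum and infimum of $K$ over shrinking neighbourhoods of $u$. At common continuity points of $w^\pm$ we have $w^-\le\underline K\le\overline K\le w^+$. Since $\varepsilon$ is arbitrary, $\underline K=\overline K=K$ a.e. The function $\overline K$ is upper semicontinuous and $\underline K$ is lower semicontinuous, so $\overline K$ is continuous wherever they agree. Hence it is Riemann integrable.

(iv) We may assume $p<\infty$, since $\mathcal K(\gamma,\infty)\subset\mathcal K(\gamma,1/\gamma)$. Let $K_j$, $j\ge0$, be obtained by averaging $K$ over dyadic intervals of length $2^{-j}$, and put $\Delta_j=K_{j+1}-K_j$. By Jensen's inequality,
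$$\|K-K_j\|_p+\|\Delta_j\|_p\le C2^{-j\gamma}.$$
A function constant on those intervals has variation at most $2^{j+1}$ times its $L^1$-norm.

Choose $J,J'$ with $2^{-J}\le t<2^{1-J}$ and $M\le2^{J'-J}<2M$. Summing over $j<J$ gives $tV(K_J)\le Ct^\gamma$. For $J\le j<J'$, let $\Delta_j^*$ equal the maximum of $|\Delta_j|$ on each dyadic interval of length $2^{-J}$. Then
$$\|\Delta_j^*\|_p\le2^{(j+1-J)/p}\|\Delta_j\|_p\le CE,\qquad\text{where }E=t^\gamma M^{(1/p-\gamma)_+}.$$
Take $w=K_J+\sum_{J\le j<J'}\Delta_j^*+E\,\mathbb I_{[-1,1]}$. The preceding bounds give $tV(w)+\int(w-K)_+\le CE\log(2M)$. Moreover,
$$M\int(K-w)_+\le M\int(|K-K_{J'}|-E)_+\le ME^{1-p}\|K-K_{J'}\|_p^p\le CE.$$
The same argument applies to $-K$. $\square$

The next lemma turns $\Omega_K$ into a perturbation of the distribution function.

**Lemma 2.4.** *Let $K$ be a kernel, $0<t\le1/2$ and $M\ge1$. There are $\eta\in(0,1)$ and a Lipschitz function $\Psi$ of constant sign, vanishing outside $\{\eta\le|u|\le2\}$, such that*
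$$|\Psi|\le2t,\qquad-1\le\Psi'\le M,\qquad\Big|\int K\Psi'\Big|\ge\tfrac13\Omega_K(t,M).$$

*Proof.* The functional $\Lambda=\Lambda(\cdot\,;t,M)$ is sublinear on $L^1$. It satisfies $\Lambda(\phi)\le\int\phi_-+M\int\phi_+$, and $\Lambda(\pm\mathbb I_I)\le2t$ for bounded intervals $I$. By the Hahn–Banach theorem there is $\psi\in L^\infty$ with $\int\phi\psi\le\Lambda(\phi)$ for all $\phi$ and $|\int K\psi|=\Omega_K(t,M)$. Consequently $-1\le\psi\le M$ and $|\int_I\psi|\le2t$.

On $[-1,1]$ put $\Psi_0(u)=\int_0^u\psi(s)\mathbb I(|s|>\eta)\,ds$. Continue it linearly to $0$ at $\pm2$ and by $0$ beyond. Then $|\Psi_0|\le2t$ and $-1\le\Psi_0'\le M$. For small $\eta$ we have $|\int K\Psi_0'|\ge\frac23\Omega_K(t,M)$. One of $\max(\Psi_0,0)$ and $\min(\Psi_0,0)$ has all the required properties. $\square$

**Lemma 2.5** (see Joag-Dev, Perlman and Pitt, 1983). *Let $U,U'$ be jointly Gaussian vectors with $\operatorname{Cov}(U_j,U_l')\le0$ for all $j,l$. Then $\operatorname{Cov}(\phi(U),\psi(U'))\le0$ for all bounded continuous nondecreasing $\phi,\psi$.*

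We now construct the test sequences. Each observation is drawn from a law that reacts to moving averages of past Gaussian innovations. A Gaussian NA sequence formed by subtracting an average of past innovations appears in Alishahi, Barzegar and Zamani (2022, Example 3.7).

Fix positive integers $d_k,L_k$, $k\ge1$. Let $W$ be standard normal, and let $Q^k$ be standard normal in the hyperplane $\mathbf 1^\perp\subset\mathbb R^{d_k}$, all independent. Then $Y^k=Q^k+d_k^{-1/2}W\mathbf 1$ is standard normal in $\mathbb R^{d_k}$.

Take independent copies $(W_i,Y_i^1,Y_i^2,\dots)$, $i\in\mathbb Z$, with natural filtration $(\mathcal F_i)$, and put
$$\xi_i^k=L_k^{-1/2}\sum_{j=i-L_k}^{i-1}Y_j^k.$$

**Lemma 2.6.** *Let $R_k\subset[1/4,3/4]$ be disjoint compact sets. Let $D_k(v,z)$, for $v\in[0,1]$ and $z\in\mathbb R^{d_k}$, be continuous and vanish for $v\notin R_k$. Assume that*

(a) *$D_k(\cdot,z)$ is absolutely continuous, with $\partial_vD_k\ge-1$;*

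(b) *$\mathbb ED_k(v,\xi_0^k)=0$ for all $v$;*

(c) *$D_k$ is nondecreasing in each coordinate of $z$, with Lipschitz constant at most $\frac14d_k^{-3/2}L_k^{-1/2}$ in that coordinate.*

*Then there is an adapted test sequence with*
$$\mathbb P(X_i\le v\mid\mathcal F_{i-1})=G_i(v):=v+\sum_kD_k(v,\xi_i^k).\tag{2.1}$$

*Proof.* By (a), $\int|\partial_vD_k|\,dv\le2|R_k|$. Since the $R_k$ are disjoint, $G_i$ is an absolutely continuous distribution function on $[0,1]$. It maps $[1/4,3/4]$ to itself. With $\Phi$ the standard normal distribution function, define
$$X_i=\inf\{v:G_i(v)\ge\Phi(W_i)\}.$$
Then (2.1) holds, and the marginal is uniform by (b). The sequence is a shift-equivariant function of an i.i.d. sequence, so it is stationary and ergodic. It remains to prove NA.

Let $\mathbf Z_i$ be the Gaussian family consisting of $W_i$ and all the variables
$$Z_i^{k,\nu}=W_i-(d_kL_k)^{-1/2}\xi_i^{k,\nu},\qquad k\ge1,\ 1\le\nu\le d_k.$$
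We claim that for $i<i'$, every member $Z$ of $\mathbf Z_i$ has nonpositive covariance with every member of $\mathbf Z_{i'}$. Since $W_{i'}$ is independent of $Z$, it suffices to show that
$$\Gamma:=\operatorname{Cov}\Big(Z,\sum_{j=i'-L_k}^{i'-1}Y_j^{k,\nu}\Big)\ge0.$$
If $i<i'-L_k$, then $\Gamma=0$. Otherwise $\Gamma=d_k^{-1/2}$ for $Z=W_i$, while for $Z=Z_i^{l,\nu'}$,
$$\Gamma\ge d_k^{-1/2}-d_l^{-1/2}\operatorname{Cov}(Y^{k,\nu},Y^{l,\nu'}).$$
The last covariance is $0$ or $1$ if $l=k$, and is $(d_kd_l)^{-1/2}$ if $l\ne k$. This proves the claim.

Now fix $v\in R_k$ and put $\varphi(z)=\Phi^{-1}(v+D_k(v,z))$. The event $X_i>v$ is the event that
$$W_i-\varphi\Big(\big(\sqrt{d_kL_k}\,(W_i-Z_i^{k,\nu})\big)_{\nu\le d_k}\Big)>0.$$
The function $\Phi^{-1}$ is $4$-Lipschitz on $[1/4,3/4]$. So by (c), the left side is a continuous function of $(W_i,Z_i^{k,1},\dots,Z_i^{k,d_k})$ that is nondecreasing in every argument. For $v\in(0,1)$ outside all $R_k$, the event is simply $W_i>\Phi^{-1}(v)$.

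Approximate $X_i=\int_0^1\mathbb I(X_i>v)\,dv$ by Riemann sums, and $\mathbb I(s>0)$ by $\min(1,ms_+)$. This exhibits $X_i$ as a limit in probability of continuous nondecreasing functions of finitely many members of $\mathbf Z_i$. Lemma 2.5 now gives the NA inequality for bounded continuous nondecreasing functions. These suffice, by the approximation argument of Esary, Proschan and Walkup (1967). $\square$

For these sequences we estimate at $x=1/2$. For bounded $\phi$ vanishing outside $[-1,1]$, put
$$A_n\phi=\frac1{nh_n}\sum_{i=1}^n\mathbb E\Big[\phi\Big(\frac{x-X_i}{h_n}\Big)\Bigm|\mathcal F_{i-1}\Big].$$
When $h_n\le1/2$, (2.1) gives
$$A_n\phi-\int\phi=\frac1{nh_n}\sum_{i=1}^n\sum_l\int\phi\Big(\frac{x-v}{h_n}\Big)\partial_vD_l(v,\xi_i^l)\,dv.\tag{2.2}$$

We use the following inequality of Freedman (1975). If martingale differences are bounded by $B$ and their conditional variances sum to at most $\sigma^2$, their sum exceeds $y$ in modulus with probability at most $2\exp\{-y^2/(2\sigma^2+2By)\}$. Hence, for large $n$ such that $G_i(x+h_n)-G_i(x-h_n)\le8h_n$ a.s.,
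$$\mathbb P\big(|\tilde f_n(x)-A_nK|>Ct_n\sqrt{h_n}\big)\le2n^{-2},\tag{2.3}$$
where $C$ depends only on $\|K\|_\infty$.

**Lemma 2.7.** *Let $0<c<1$. For $k\ge1$, take integers $N_k\ge3$, sets of integers $J_k\subset(N_k,2N_k]$, and numbers $b_k,\eta_k\in(0,1)$. Let $\Psi_k$ be Lipschitz, of constant sign, and zero outside $\{\eta_k\le|u|\le2\}$. Assume that*

(a) *$N_{k+1}\ge2N_k$, $b_1\le1/8$ and $b_{k+1}\le\min(\eta_kb_k/3,\,1/N_k)$;*

(b) *$|J_k|\ge N_k/\log^2N_k$, and $b_k/2\le h_n\le b_k$ for $n\in J_k$;*

(c) *$b_k|\Psi_k|\le2\sqrt{\log N_k/N_k}$ and $-1\le\Psi_k'\le(2N_k)^c$;*

(d) *for $n\in J_k$, the number $I_n=\int K(u)\Psi_k'(uh_n/b_k)\,du$ satisfies $|I_n|\ge t_n/3$.*

*Then there are $\kappa=\kappa(c)>0$ and a test sequence such that*
$$\sum_{n\in J_k}\mathbb P\big(|\tilde f_n(1/2)-1|>\kappa|I_n|\big)\to\infty\qquad(k\to\infty).$$

*Proof.* Choose an integer $\ell\ge2$ with $c':=c(\ell+1)^2/(\ell-1)^2<1$. Put
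$$d_k=1,\qquad L_k=2\ell N_k,\qquad q_k=\sqrt{2c\log(2N_k)}.$$
Let $y_k$ be $0$ on $(-\infty,q_k]$, $1$ on $[(1+1/\ell)q_k,\infty)$, and linear between. Its standard normal mean $\delta_k$ is at most $(2N_k)^{-c}$. For $\kappa_0\in(0,1]$ define
$$D_k(v,z)=-\kappa_0b_k\Psi_k\Big(\frac{x-v}{b_k}\Big)\big(y_k(\pm z)-\delta_k\big),$$
with the sign chosen to make $D_k$ nondecreasing in $z$.

The sets $R_k=\{v:\eta_kb_k\le|v-x|\le2b_k\}$ are disjoint. Conditions (a) and (b) of Lemma 2.6 hold by the bounds on $\Psi_k'$ and the choice of $\delta_k$. The Lipschitz constant of $D_k$ in $z$ is at most $\kappa_0\ell\sqrt{2/(cN_k)}$, so its condition (c) holds for a small $\kappa_0=\kappa_0(c)$. Take the resulting test sequence.

Let $n\in J_k$ and apply (2.2) to $K$. The terms with $l<k$ vanish. Those with $l>k$ contribute at most $8\|K\|_\infty b_{k+1}/h_n=o(t_n)$ in modulus. Thus
$$A_nK-1=\kappa_0I_n(\bar y_n-\delta_k)+o(t_n),\qquad\bar y_n=\frac1n\sum_{i=1}^ny_k(\pm\xi_i^k).$$

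For $1\le i\le2N_k$, the correlation of $\xi_0^k$ and $\xi_i^k$ is at least $1-1/\ell$. Condition on the event $\pm\xi_0^k\ge q_k(\ell+1)/(\ell-1)$, which has probability $N_k^{-c'+o(1)}$. Each summand of $\bar y_n$ then equals $1$ with probability at least $1/2$. Since $\bar y_n\le1$, it follows that $\bar y_n\ge1/4$ with conditional probability at least $1/3$.

Finally, (2.3) applies because $G_i(x\pm2b_k)=x\pm2b_k$. Using (d), we obtain, uniformly in $n\in J_k$,
$$\mathbb P\big(|\tilde f_n(x)-1|>\kappa_0|I_n|/6\big)\ge N_k^{-c'+o(1)}-2N_k^{-2}.$$
Summing over $J_k$ completes the proof. $\square$

## 3 Main Results and Proofs

We use the following assumptions.

**(H₁)** $K$ is a kernel with $\int uK(u)\,du=0$.

**(H₂)** $h_n\to0$ and $nh_n^2/\log n\to\infty$.

**(H₃)** $\{X_n\}$ is strictly stationary and WOD with $g(n)=O(n^\delta)$ for some $\delta\ge0$. Its density $f$ is bounded and twice continuously differentiable near $x$, and $F(x)<1$.

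In statements about test sequences, $x=1/2$. Every test sequence satisfies (H₃) there with $g=1$, and $\tilde f_n(x)$ is unbiased once $h_n\le1/2$.

**Theorem 3.1.** *Under (H₁)–(H₃), for every $c>1$,*
$$\tilde f_n(x)-f(x)=O\big(\Omega_K(t_n,n^c)+h_n^2\big)\quad\text{completely}.$$

*Proof.* For each of $\pm K$, choose $w$ for which the expression in (1.3) is at most $2\Omega_K(t_n,M)$. Apply Lemma 2.2 to the functions $\pm h_n^{-1}K((x-\cdot)/h_n)$ and $h_n^{-1}w((x-\cdot)/h_n)$, with $2ns^2=(\delta+2)\log n$. Since $f$ is bounded,
$$\mathbb P\big(|\tilde f_n(x)-\mathbb E\tilde f_n(x)|>C\Omega_K(t_n,M)\big)\le\frac2M+\frac C{n^2}.\tag{3.1}$$
Take $M=n^c$. The bias is $O(h_n^2)$ by Taylor's formula. $\square$

**Theorem 3.2.** *Assume (H₁) and (H₂), and suppose every $h_n$ is an integer power of $2$. For $0<c<1$ there are $\kappa=\kappa(c)>0$ and a test sequence such that*
$$\sum_n\mathbb P\big(|\tilde f_n(x)-f(x)|>\kappa\,\Omega_K(t_n,n^c)\big)=\infty.$$
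*Given an infinite set $\mathcal N\subset\mathbb N$, the sequence can be chosen so that the sum over $\bigcup_{N\in\mathcal N}(N,2N]$ already diverges.*

*Proof.* For large $n$ we have $n^{-1/2}\le h_n\le1$. So for large $N$, some value $b$ is taken by $h_n$ on a set $J\subset(N,2N]$ with $|J|\ge N/\log^2N$. Put $t=b^{-1}\sqrt{\log N/N}$. Then $t_n\le t\le2t_n$ on $J$. Lemma 2.4 with $M=(2N)^c$ gives $\eta$ and $\Psi$ such that
$$\Big|\int K\Psi'\Big|\ge\tfrac13\Omega_K(t_n,n^c)\ge\tfrac13t_n\qquad(n\in J).$$
Choose $N_k\in\mathcal N$ successively, each so large that condition (a) of Lemma 2.7 holds. That lemma gives the result. $\square$

Together, the two theorems determine the exponent for each kernel.

**Corollary 3.3.** *Assume (H₁), let $0<a<1/2$, and put*
$$\rho_K=\liminf_{n\to\infty}\frac{-\log\Omega_K(n^{a-1/2},n)}{\log n}.$$
*If $r<\rho_K$, then $\tilde f_n(x)-f(x)=O(n^{-r}+h_n^2)$ completely whenever $h_n\asymp n^{-a}$ and (H₃) holds. If $r>\rho_K$, there are bandwidths $h_n\asymp n^{-a}$ and a test sequence for which the error is not $O(n^{-r})$ completely.*

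*Proof.* For $c>1$ and large $n$, Lemma 2.3(i) gives $\Omega_K(t_n,n^c)\le n^{c-1}\Omega_K(n^{a-1/2},n)$. Apply Theorem 3.1 with $c$ close to $1$.

If $r>\rho_K$, there are $\varepsilon\in(0,1)$ and an infinite set $\mathcal N$ on which $\Omega_K(N^{a-1/2},N)\ge N^{2\varepsilon-r}$. Take $h_n=2^{-\lfloor a\log_2n\rfloor}$. For large $N\in\mathcal N$, Lemma 2.3(i) gives $\Omega_K(t_n,n^{1-\varepsilon})\ge N^{\varepsilon-r}$ on $(N,2N]$. Apply Theorem 3.2. $\square$

The next theorem holds for every bandwidth sequence allowed by (H₂).

**Theorem 3.4.** *Assume (H₁) and (H₂).*

(i) *If $K$ equals a.e. a function of bounded variation, then $\tilde f_n(x)-f(x)=O(t_n+h_n^2)$ completely under (H₃).*

(ii) *Otherwise there is a test sequence such that $\sum_n\mathbb P(|\tilde f_n(x)-f(x)|>Ct_n)=\infty$ for every $C$.*

*Proof.* Part (i) follows from Theorem 3.1 and Lemma 2.3(ii).

For (ii), choose $s_k\le1/2$ with $\Omega_K(s_k,1)\ge6(k+1)s_k$. Apply Lemma 2.4 with $t=s_k$ and $M=1$, and divide the resulting function by $2s_k$. We obtain a Lipschitz function $\Theta_k$ of constant sign, zero outside $\{\eta_k\le|u|\le2\}$, with $|\Theta_k|\le1$ and $|\int K\Theta_k'|\ge k+1$. Dilations are continuous in $L^1$, so for some $\theta_k\in(1/2,1)$,
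$$\Big|\int K(u)\Theta_k'(\theta u)\,du\Big|\ge k\qquad(\theta_k\le\theta\le1).$$

For large $N_k$, the pigeonhole principle gives $b_k$ and $J_k\subset(N_k,2N_k]$ with $|J_k|\ge N_k/\log^2N_k$ and $\theta_kb_k\le h_n\le b_k$ on $J_k$. Put
$$\Psi_k=b_k^{-1}\sqrt{\log N_k/N_k}\;\Theta_k.$$
For $n\in J_k$, the factor in front of $\Theta_k$ lies between $t_n/2$ and $2t_n$. Hence $|I_n|\ge kt_n/2$, and $|\Psi_k'|\le1$ if $N_k$ is large. Choose the $N_k$ successively and apply Lemma 2.7 with $c=1/2$. $\square$

**Theorem 3.5.** *Assume (H₁).*

(i) *If $K$ equals a.e. a Riemann integrable function, then $\tilde f_n(x)-f(x)\to0$ completely under (H₂) and (H₃).*

(ii) *Otherwise complete convergence fails for some test sequence and some nonincreasing bandwidths satisfying (H₂).*

*Proof.* Part (i) follows from Theorem 3.1 and Lemma 2.3(iii).

In case (ii), there is $\varepsilon>0$ with $\sup_M\Omega_K(t,M)>\varepsilon$ for all $t>0$. Choose $s_n\ge n^{-1/4}$ tending to $0$ so slowly that $\Omega_K(s_n,n^{1/2})>\varepsilon$ for large $n$. Put $e_n=\sqrt{\log n/n}$. For $n\ge3$, let $h_n$ be the largest power of $2$ not exceeding $\min_{3\le m\le n}e_m/s_m$, and set $h_1=h_2=h_3$. Then $h_n\downarrow0$ and
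$$s_n\le t_n\le2\max_{3\le m\le n}s_me_n/e_m\to0.$$
Apply Theorem 3.2 with $c=1/2$. $\square$

For the usual bandwidths $n^{-a}$, the lower bound over a smoothness class holds almost surely.

**Theorem 3.6.** *Let $h_n=n^{-a}$ with $0<a<1/2$. For $0<\gamma<1$ and $1\le p\le\infty$, put*
$$\rho=\gamma\Big(\frac12-a\Big)-\Big(\frac1p-\gamma\Big)_+.$$

(i) *If $K\in\mathcal K(\gamma,p)$ and (H₁), (H₃) hold, then $\tilde f_n(x)-f(x)=O(n^{-r}+h_n^2)$ completely for every $r<\rho$.*

(ii) *If $r>\rho$ and $r\ge0$, there are a symmetric nonnegative $K\in\mathcal K(\gamma,p)$ and a test sequence such that*
$$\limsup_{n\to\infty}n^r\big(\tilde f_n(x)-f(x)\big)>0\quad\text{a.s.}$$

*In particular, complete consistency holds if $\gamma p(3/2-a)>1$, and consistency can fail with probability one if $\gamma p(3/2-a)<1$.*

*Proof.* Part (i) follows from Theorem 3.1 and Lemma 2.3(iv), with $c$ close to $1$.

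For (ii), put $\beta=1/2-a$. Since $\max(\rho,0)<\beta$, we may assume $r<\beta$. At stage $k$, the observations in a small region near $x$ will gather on one of $N_k$ thin combs. As $n$ varies, the bandwidth sweeps the teeth of the kernel across that comb.

We choose large integers $d_k$ successively, as specified below, and omit the index $k$ where possible. Put
$$N=2^d,\qquad L=d^8N,\qquad h=N^{-a},\qquad T=d^8N^\beta.$$
Write $\langle s\rangle$ for the distance from $s$ to $\mathbb Z$.

*Step 1: a frequency.* For distinct $n,n'\in(N,2N]$, let $\Delta=|\log h_n-\log h_{n'}|$. Then $\Delta\ge a/(2N)$, so $T\Delta\ge4/N$ for large $d$. Every integer within $2/N$ of $[T\Delta,2T\Delta]$ therefore lies in $[1,3T\Delta]$. Hence $\langle\tau\Delta\rangle\le2/N$ for at most a fraction $12/N$ of the values $\tau\in[T,2T]$.

By averaging, we can fix $\tau\in[T,2T]$ such that
$$\#\big\{(n,n')\in(N,2N]^2:\langle\tau\log h_n-\tau\log h_{n'}\rangle\le2/N\big\}\le13N.\tag{3.2}$$

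*Step 2: the sequence.* Let $R_k$ be the union of those intervals $P_j=x+[e^{j/\tau},e^{(j+1)/\tau}]$, $j\in\mathbb Z$, that lie in $x+[h/4,h/2]$. For large $d$,
$$|R_k|\ge h/5,\qquad|P_j|\le\frac h{2T}=\tfrac12d^{-8}N^{-1/2}.$$
Divide each $P_j$ into $N$ equal intervals $P_{j,m}$, numbered $m=0,\dots,N-1$ from right to left.

The map $v\mapsto\tau\log(v-x)\bmod1$ sends $P_{j,m}$ to an arc that does not depend on $j$ and has length at most $2/N$. These $N$ arcs cover the circle. Call $m$ *good* if its arc contains $\tau\log h_n\bmod1$ for some $n\in(N,2N]$. By (3.2) and the Cauchy–Schwarz inequality, at least $N/13$ values of $m$ are good.

Define
$$E_m(v)=\int_0^v\sum_j\big(N\mathbb I_{P_{j,m}}-\mathbb I_{P_j}\big).$$
These functions vanish off $R_k$, are nondecreasing in $m$, and sum to zero. Both $|E_m|$ and $|E_m-E_{m'}|$ are at most $\max_j|P_j|$.

Let $\sigma$ be $0$ on $(-\infty,-d^{-2}]$, $1$ on $[d^{-2},\infty)$, and linear between. Let $\pi_m(z)$ be the probability that independent bits with means $\sigma(z_1),\dots,\sigma(z_d)$ form the binary expansion of $m$. Set
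$$D_k(v,z)=\sum_m\pi_m(z)E_m(v).$$
Then $\partial_vD_k\ge-1$, and $D_k$ is centred because $\mathbb E\pi_m(\xi_0^k)=1/N$. It is nondecreasing in each $z_\nu$, with Lipschitz constant at most
$$\tfrac14d^{-6}N^{-1/2}\le\tfrac14d^{-3/2}L^{-1/2}.$$
We require $N_1^{-a}\le1/4$ and $N_k^{-a}\le N_{k-1}^{-a}/5$, so the $R_k$ are disjoint. Lemma 2.6 now provides a test sequence.

For $n\in(N_k,2N_k]$, the window $[x-h_n,x+h_n]$ contains $R_l$ for $l\ge k$ and misses it for $l<k$. Thus (2.3) applies. If $\phi$ has bounded variation and vanishes outside $[-1,1]$, integration by parts in (2.2) also gives
$$\Big|A_n\phi-\int\phi\Big|\le2V(\phi)N_k^{-\beta}.\tag{3.3}$$

*Step 3: one comb dominates.* Require $d_k\ge k^2$ and $N_k\ge L_{k-1}$, where $L_0=0$. Put
$$\zeta^k=L_k^{-1/2}\sum_{-L_k\le j<-L_{k-1}}Y_j^k,$$
and let $m_k$ have binary digits $\mathbb I(\zeta^{k,\nu}>0)$. The $m_k$ are independent, and each is uniform on its range. By the second Borel–Cantelli lemma, almost surely infinitely many are good.

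For $1\le i\le2N$, each coordinate of $\xi_i^k-\zeta^k$ has variance at most $5N/L=5d^{-8}$. Each coordinate of $\zeta^k$ has variance at least $1/2$. Therefore
$$\mathbb E\big|\sigma(\xi_i^{k,\nu})-\mathbb I(\zeta^{k,\nu}>0)\big|\le\tfrac{\sqrt5}2d^{-2}+\mathbb P(|\zeta^{k,\nu}|\le d^{-2})\le4d^{-2}.$$
Summing over $\nu$ gives $\mathbb E(1-\pi_{m_k}(\xi_i^k))\le4/d_k$. By Markov's inequality and the first Borel–Cantelli lemma, almost surely for all large $k$,
$$\sum_{i=1}^{2N_k}\big(1-\pi_{m_k}(\xi_i^k)\big)\le N_k/2.\tag{3.4}$$

*Step 4: the kernel.* Let $\omega=4/N$ if $\gamma p\le1$, and $\omega=1/d$ otherwise. Define
$$B_k(u)=\sum_{j:\ 1/5\le e^{j/\tau}\le4/5}\Big(1-\frac{\big|\tau\log|u|-j\big|}\omega\Big)_+,\qquad B_k(0)=0.$$
For large $d$, we have $0\le B_k\le1$, and the support $U_k$ of $B_k$ is a finite union of intervals in $[-1,1]$ with $|U_k|\le8\omega$. The Lipschitz constant of $B_k$ is at most $CT/\omega$. Hence
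$$\|B_k(\cdot+s)-B_k\|_p\le C\omega^{1/p}\min(1,T|s|/\omega)\le Cd_k^9N_k^\rho|s|^\gamma.$$

Put $\varepsilon_k=N_k^{-r}$, $S=\sup_k\varepsilon_kB_k$ and $K=S/\int S$. Since $\sum_kd_k^9N_k^{\rho-r}<\infty$, this is a symmetric nonnegative member of $\mathcal K(\gamma,p)$.

Let $S_k=\max_{l<k}\varepsilon_lB_l$, with $S_1=0$, and let $\chi_k$ be the indicator of $\bigcup_{l<k}U_l$. Both depend only on earlier stages. Our last requirements on $d_k$ are
$$|U_k|\le\frac{2^{-k}}{200},\qquad2\big(V(S_k)+V(\chi_k)\big)N_k^{-\beta}\le\frac{\varepsilon_k}{200}.$$
They can be met because $r<\beta$. By construction,
$$S\ge S_k+\varepsilon_k(B_k-\chi_k),\qquad\int S\le\int S_k+\frac{\varepsilon_k}{200},\qquad\int\chi_k\le\frac1{200}.\tag{3.5}$$

*Step 5: the deviation.* Suppose $m_k$ is good and (3.4) holds. Choose $n\in(N_k,2N_k]$ with $\tau\log h_n\bmod1$ in the arc of $m_k$. For $v\in P_{j,m_k}$, the point $u=(x-v)/h_n$ satisfies $1/4\le|u|\le1/\sqrt2$ and $\langle\tau\log|u|\rangle\le2/N$. Thus $B_k(u)\ge1/2$, and
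$$A_nB_k\ge\frac{|R_k|}{2nh_n}\sum_{i=1}^n\pi_{m_k}(\xi_i^k)\ge\frac1{20}.$$
Combining this with (3.3) and (3.5),
$$A_nS-\int S\ge\varepsilon_k\Big(\frac1{20}-\frac3{200}\Big)\ge\frac{n^{-r}}{30}.$$
Almost surely this occurs for infinitely many $k$. By (2.3), $\tilde f_n(x)-A_nK=o(n^{-r})$ a.s. along $\bigcup_k(N_k,2N_k]$. Dividing the last display by $\int S$ completes the proof. $\square$

For example, take $h_n=n^{-1/6}$, which balances $t_n$ against the bias up to a logarithm. The critical $L^1$-smoothness of the kernel is then $3/4$. In contrast, convergence in probability holds for every kernel under (H₁)–(H₃). This follows from (3.1), because step functions are dense in $L^1$ and so $\Omega_K(t,M)\to0$ as $t\to0$ for fixed $M$.

We finish with the application to the hazard estimator.

**Theorem 3.7.** *Theorems 3.1, 3.2 and 3.4–3.6 and Corollary 3.3 remain true, under the same assumptions, with $\tilde H_n(x)-H(x)$ in place of $\tilde f_n(x)-f(x)$.*

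*Proof.* Lemma 2.2 with $\phi=w=\pm\mathbb I_{(-\infty,x)}$ and $M\to\infty$ shows that $F_n(x)-F(x)=O(t_nh_n)$ completely. So, outside events with summable probabilities,
$$\tilde H_n(x)-H(x)=\frac{\tilde f_n(x)-f(x)}{1-F_n(x)}+O(t_nh_n),\qquad1\le\frac1{1-F_n(x)}\le\frac2{1-F(x)}.$$
The remainder is $o(t_n)$. The bounds in Theorems 3.1, 3.2 and 3.4(ii) are of order at least $t_n$, and so is the bound $n^{-r}$, $r<\beta$, in the proof of Theorem 3.6(ii). These results therefore carry over, with changed constants. The remaining statements follow from them as before. $\square$

## Conclusion

For bounded compactly supported kernels and samples satisfying (H₃), monotonicity can be weakened exactly to bounded variation for the stochastic rate $t_n$. It can be weakened exactly to Riemann integrability for complete consistency at all bandwidths satisfying (H₂). Neither condition can be relaxed by assuming negative association and ergodicity. We have not settled the boundary value $c=1$ between Theorems 3.1 and 3.2, the validity of Theorem 3.2 for arbitrary bandwidths, or consistency when $\rho=0$ in Theorem 3.6.

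## References

Alishahi, K., Barzegar, M. and Zamani, M. 2022. On tail triviality of negatively dependent stochastic processes, arXiv:2203.03935.

Ba, P., Feng, Z., Shi, J. and Lyu, Y. 2026. Uniform strong convergence of kernel-type estimators for m-LENQD sequences with applications, arXiv:2610.36496.

Babenko, V. F. 1982. Nonsymmetric approximations in spaces of summable functions, *Ukrainian Mathematical Journal* **34**: 331–336.

de Bruijn, N. G. and Post, K. A. 1968. A remark on uniformly distributed sequences and Riemann integrability, *Indagationes Mathematicae* **30**: 149–150.

DeVore, R. A. and Lorentz, G. G. 1993. *Constructive Approximation*, Springer.

Esary, J. D., Proschan, F. and Walkup, D. W. 1967. Association of random variables, with applications, *The Annals of Mathematical Statistics* **38**: 1466–1474.

Freedman, D. A. 1975. On tail probabilities for martingales, *The Annals of Probability* **3**: 100–118.

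Györfi, L. and Lugosi, G. 1992. Kernel density estimation from ergodic sample is not universally consistent, *Computational Statistics and Data Analysis* **14**: 437–442.

Hsu, P. L. and Robbins, H. 1947. Complete convergence and the law of large numbers, *Proceedings of the National Academy of Sciences* **33**: 25–31.

Joag-Dev, K., Perlman, M. D. and Pitt, L. D. 1983. Association of normal random variables and Slepian's inequality, *The Annals of Probability* **11**: 451–455.

Joag-Dev, K. and Proschan, F. 1983. Negative association of random variables with applications, *The Annals of Statistics* **11**: 286–295.

Li, Y., Zhou, Y. and Liu, C. 2018. On the convergence rates of kernel estimator and hazard estimator for widely dependent samples, *Journal of Inequalities and Applications* **2018**: 71.

Nadaraya, E. A. 1965. On non-parametric estimates of density functions and regression curves, *Theory of Probability and Its Applications* **10**: 186–190.

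Parzen, E. 1962. On estimation of a probability density function and mode, *The Annals of Mathematical Statistics* **33**: 1065–1076.

Rosenblatt, M. 1956. Remarks on some nonparametric estimates of a density function, *The Annals of Mathematical Statistics* **27**: 832–837.

Rudin, W. 1964. An arithmetic property of Riemann sums, *Proceedings of the American Mathematical Society* **15**: 321–324.

Wang, K., Wang, Y. and Gao, Q. 2013. Uniform asymptotics for the finite-time ruin probability of a dependent risk model with a constant interest rate, *Methodology and Computing in Applied Probability* **15**: 109–124.

Watson, G. S. and Leadbetter, M. R. 1964. Hazard analysis I, *Biometrika* **51**: 175–184.

Zeblah, A. and Benaissa, S. (n.d.). New tail probability inequalities for widely orthant dependent random variables sequence, application to hazard estimator.
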